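\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools}

\newtheorem{Theorem}{{\bf Theorem}}[section]
\newtheorem{Proposition}[Theorem]{{\bf Proposition}}
\newtheorem{Definition}[Theorem]{{\bf Definition}}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[A short convergence proof for the Eberlein method]{A short convergence proof for the Eberlein method under the generalized serial pivot strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Eberlein method alternates plane rotations with norm-reducing similarities in order to compute the eigenvalues of a general square matrix. Begovi\'c Kova\v{c} and Perkovi\'c proved that, under any generalized serial pivot strategy, the Hermitian parts of the iterates converge to a diagonal matrix and the departure from normality tends to zero. We give a short, self-contained proof of their theorem. The theory of Jacobi operators is replaced by compactness and an argument about zero entries within a single cycle.
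\end{abstract}

\maketitle

\section{Introduction}

The Jacobi method diagonalizes a Hermitian matrix by a sequence of plane rotations. It is valued for its accuracy~\cite{DeVe92}, and the convergence theory of its cyclic versions goes back to Forsythe and Henrici~\cite{FH60}. In 1962 Eberlein~\cite{Eber62} extended the method to an arbitrary matrix $A\in\C^{n\times n}$. Her iteration has the form
\begin{equation}\label{eq:process}
A^{(k+1)}=S_k^{-1}R_k^*A^{(k)}R_kS_k,\quad k\geq0,\qquad A^{(0)}=A.
\end{equation}
In the variant studied here, $R_k$ performs one Jacobi step on the Hermitian part of $A^{(k)}$, and the non-unitary factor $S_k$ lowers the Frobenius norm.

Veseli\'c~\cite{Ves76} obtained convergence for a modified method with the classical pivot strategy. Hari~\cite{Hari82} treated real matrices under the row- and column-cyclic strategies, and Pupovci and Hari~\cite{PupHari99} treated complex matrices under the strategies weakly equivalent to these. Begovi\'c Kova\v{c} and Perkovi\'c~\cite[Theorem~4.4]{BP22} then covered all generalized serial strategies with permutations, and later carried their argument over to a block method~\cite{BP25}.

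The proof in~\cite{BP22} vectorizes the iterates and writes each cycle as a perturbed Jacobi operator, a tool that originates in~\cite{HZ68}. It rests on a uniform contraction bound for products of such operators~\cite[Theorem~3.6]{BH21}, which in turn requires a quantitative induction on $n$ and the transfer of norm bounds between equivalent orderings~\cite{BH17}. It also imports the estimates for $S_k$ from~\cite{Eber62,Hari82} and the convergence of the diagonal from~\cite{PupHari99}.

In this paper we prove the same theorem, stated below as Theorem~\ref{thm:main}, without assuming any of these results. The point is that no contraction bound is needed. Take a limit of cycles along which the off-norm approaches its upper limit. The limiting cycle cannot lower the off-norm, so all its pivot elements are zero. For a serial ordering, a few lines show that its matrices are then diagonal. The two estimates needed for $S_k$ follow together once $S_k$ is diagonalized. Unlike~\cite{BH21}, the argument gives no explicit contraction factor, but the theorem does not involve one.

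Several ingredients are not new. The role of the cosines of the rotation angles was recognized in~\cite{FH60}, and Proposition~\ref{prop:cycle} is the case of zero pivots in the induction of Hari and Begovi\'c Kova\v{c}~\cite[Theorem~3.1]{BH21}. Passing between equivalent orderings is due to Hansen~\cite{Han63} and Shroff and Schreiber~\cite{SS89}. The plan of applying one result on perturbed Jacobi processes to two Hermitian sequences is taken from~\cite{BP22}, and the principle used to prove convergence of the diagonal is Ostrowski's~\cite{Ost66}.

Section~\ref{sec:method} describes the method, Section~\ref{sec:strategies} defines the pivot strategies, and Section~\ref{sec:cvg} contains the proof.

\section{The Eberlein method}\label{sec:method}

Let $n\geq2$ and $\imath=\sqrt{-1}$. We write $\|X\|$ for the Frobenius norm of $X$, $\off(X)$ for the Frobenius norm of its off-diagonal part, and
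$$C(X)=XX^*-X^*X,\qquad B^{(k)}=\tfrac12\big(A^{(k)}+(A^{(k)})^*\big).$$

\subsection{The complex case}

Step $k$ of~\eqref{eq:process} has a pivot pair $(p,q)=(p(k),q(k))$, $p<q$. The matrices $R=R_k$ and $S=S_k$ agree with the identity outside their $2\times2$ pivot submatrices
\begin{equation}\label{eq:RS}
\widehat R=\begin{bmatrix}\cos\varphi&-e^{\imath\alpha}\sin\varphi\\ e^{-\imath\alpha}\sin\varphi&\cos\varphi\end{bmatrix},\qquad
\widehat S=\begin{bmatrix}\cosh\psi&\omega\sinh\psi\\ \bar\omega\sinh\psi&\cosh\psi\end{bmatrix},
\end{equation}
where $\omega=-\imath e^{\imath\beta}$. By a \emph{rotation} we always mean a matrix $R$ of this form with $|\varphi|\leq\pi/4$. The rotations in a given plane form a compact set, closed under $R\mapsto R^*$ and under interchanging $p$ and $q$.

The rotation $R_k$ is chosen so that $R_k^*B^{(k)}R_k$ has a zero at position $(p,q)$. The usual formulas are $\alpha=\arg b_{pq}^{(k)}$ and $\tan2\varphi=2|b^{(k)}_{pq}|/(b^{(k)}_{pp}-b^{(k)}_{qq})$.

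The parameters of $S_k$ are computed from $X=(x_{ij})=R_k^*A^{(k)}R_k$ and $c=C(X)_{pq}$. The angle $\beta$ satisfies $\tan\beta=-\re c/\im c$, which means that $\bar\omega c$ is real. Then
\begin{equation}\label{eq:psi}
\tanh\psi=\frac{2\im(\xi\bar d)-h}{2\,(g+2|\xi|^2+2|d|^2)},
\end{equation}
with $\psi=0$ if the denominator vanishes. Here
\begin{gather*}
d=x_{pp}-x_{qq},\qquad \xi=e^{-\imath\beta}x_{pq}+e^{\imath\beta}x_{qp},\qquad h=-\re(l)\sin\beta+\im(l)\cos\beta,\\
g=\sum_{i\neq p,q}\big(|x_{ip}|^2+|x_{pi}|^2+|x_{iq}|^2+|x_{qi}|^2\big),\qquad
l=2\sum_{i\neq p,q}\big(x_{pi}\bar x_{qi}-\bar x_{ip}x_{iq}\big).
\end{gather*}

These formulas can be written more compactly. Put
$$K=\omega e_pe_q^*+\bar\omega e_qe_p^*,\qquad G=XK-KX,$$
so that $K$ is Hermitian and $S=e^{\psi K}$. The entries of $G$ vanish outside the pivot rows and columns, where, for $i\neq p,q$,
\begin{gather*}
G_{ip}=\bar\omega x_{iq},\quad G_{iq}=\omega x_{ip},\quad G_{pi}=-\omega x_{qi},\quad G_{qi}=-\bar\omega x_{pi},\\
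G_{pp}=-G_{qq}=\imath\xi,\quad G_{pq}=\omega d,\quad G_{qp}=-\bar\omega d.
\end{gather*}
Hence $\|G\|^2=g+2|\xi|^2+2|d|^2$ and $\tr(X^*G)=h-2\im(\xi\bar d)$. We also have $\tr(X^*G)=-\tr(KC(X))=-2\bar\omega c$, since $\bar\omega c$ is real. Thus, with $t=\tanh\psi$,
\begin{equation}\label{eq:compact}
\tr(X^*G)=-2t\|G\|^2,\qquad |c|=|t|\,\|G\|^2.
\end{equation}

\subsection{The real case}

For real $A$ one takes $\alpha=\pi$ and $\beta=\pi/2$, with $\varphi$ again chosen to annihilate the pivot element of $B^{(k)}$ and $\psi$ given by~\eqref{eq:psi}. Now $\omega=1$ and $c$ is real, so~\eqref{eq:compact} still holds. Everything below applies to both variants.

\section{Generalized serial pivot strategies}\label{sec:strategies}

Let $N=n(n-1)/2$. An \emph{ordering} is a list $\calO=(p_0,q_0),\ldots,(p_{N-1},q_{N-1})$ of all pairs $(i,j)$, $1\leq i<j\leq n$. It defines the cyclic strategy in which $(p(k),q(k))=(p_r,q_r)$ for $k\equiv r \pmod N$.

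The set $\calC_c^{(n)}$ consists of the orderings that run through the columns $2,3,\ldots,n$ in turn, taking the pairs of each column in any order. Likewise, the orderings in $\calC_r^{(n)}$ run through the rows $n-1,n-2,\ldots,1$. These orderings and their reverses form the set $\calC_{sp}^{(n)}$ of \emph{serial orderings with permutations}.

We use three invertible operations on orderings.
\begin{itemize}
\item A \emph{shift} moves an initial segment of the list to its end.
\item A \emph{permutation} relabels the indices $1,\ldots,n$, with $(j,i)$ read as $(i,j)$.
\item An \emph{admissible transposition} interchanges two adjacent pairs that have no index in common.
\end{itemize}

\begin{Definition}[\cite{BH17,BP22}]
Two orderings are \emph{weakly equivalent} if they are linked by finitely many shifts and admissible transpositions. The set $\calC_{sg}^{(n)}$ of \emph{generalized serial orderings} consists of the orderings obtained from $\calC_{sp}^{(n)}$ by a weak equivalence and a permutation, applied in either order.
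\end{Definition}

The permutation $i\mapsto n+1-i$ maps $\calC_r^{(n)}$ onto $\calC_c^{(n)}$. Therefore, finitely many of the three operations turn any $\calO\in\calC_{sg}^{(n)}$ into an element of $\calC_c^{(n)}$ or the reverse of one. This is all we need to know about $\calC_{sg}^{(n)}$.

\section{Convergence of the Eberlein method}\label{sec:cvg}

We prove three auxiliary propositions and then the theorem. The first proposition takes the place of the estimates of Eberlein~\cite{Eber62} and Hari~\cite{Hari82}.

\begin{Proposition}\label{prop:norm}
Let $X$, $S$ and $c$ be as in Section~\ref{sec:method}, and let $\Delta=\|X\|^2-\|S^{-1}XS\|^2$. Then
$$\|S^{-1}XS-X\|^2\leq4\Delta\qquad\text{and}\qquad |c|^2\leq4\|X\|^2\Delta.$$
\end{Proposition}

\begin{proof}
Work in an orthonormal eigenbasis of $K$, whose eigenvalues are $\kappa_i\in\{0,\pm1\}$. In this basis, $G$ and $S^{-1}XS$ arise from $X$ by multiplying the $(i,j)$ entry by $m$ and by $e^{m\psi}$, respectively, where $m=\kappa_j-\kappa_i\in\{0,\pm1,\pm2\}$. Let $w_m$ be the sum of the squared moduli of the entries of $X$ with a given $m$. By~\eqref{eq:compact},
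$$\sum_m m^2w_m=\|G\|^2,\qquad \sum_m mw_m=-2t\|G\|^2.$$
Since $|m|\leq m^2$, and $t=0$ when $G=0$, we get $|t|\leq\frac12$. From $e^{2\psi}=(1+t)/(1-t)$ we find
$$(1-t^2)^2(e^{2m\psi}-1)=\begin{cases}2t(m+t)(1-t^2),& m=\pm1,\\ 2t(m+4t+mt^2),& m=\pm2.\end{cases}$$
For $|t|\leq\frac12$, both expressions are at most $2mt+3m^2t^2$. Multiplying by $w_m$ and summing gives $-(1-t^2)^2\Delta\leq-t^2\|G\|^2$, and so
$$t^2\|G\|^2\leq\Delta.$$
By convexity, $|e^{m\psi}-1|\leq\frac{|m|}{2}(e^{2|\psi|}-1)\leq2|mt|$, whence $\|S^{-1}XS-X\|^2\leq4t^2\|G\|^2\leq4\Delta$. Finally, $|c|^2=t^2\|G\|^4\leq\|G\|^2\Delta\leq4\|X\|^2\Delta$.
\end{proof}

If $H$ is Hermitian and $H'=R^*HR$ for a rotation $R$ in the plane $(p,q)$, then
\begin{equation}\label{eq:off}
\off^2(H')-2|h'_{pq}|^2=\off^2(H)-2|h_{pq}|^2,
\end{equation}
because the entries outside the pivot submatrix are either unchanged or transformed unitarily in pairs.

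\begin{Proposition}\label{prop:cycle}
Let $(p_0,q_0),\ldots,(p_{N-1},q_{N-1})$ or its reverse belong to $\calC_c^{(n)}$. Let $X_0,\ldots,X_N$ be Hermitian matrices with $X_{r+1}=U_r^*X_rU_r$, where $U_r$ is a rotation in the plane $(p_r,q_r)$. If both $X_r$ and $X_{r+1}$ vanish at position $(p_r,q_r)$ for every $r<N$, then all $X_r$ are diagonal.
\end{Proposition}

\begin{proof}
The hypotheses are symmetric under reading the sequence backwards, so we may assume that the ordering is in $\calC_c^{(n)}$. By~\eqref{eq:off}, all $X_r$ have the same off-norm, so it suffices to show that one of them is diagonal.

We use induction on $n$, the case $n=2$ being trivial. Let $Y$ be the matrix reached just before the steps of the last column. The steps up to that point act on the leading submatrix of order $n-1$. By the induction hypothesis, this submatrix of $Y$ is diagonal.

Fix $i<n$ and follow row $i$ from $Y$ up to the step $(i,n)$. Each intervening step $(j,n)$, $j\neq i$, alters this row only in columns $j$ and $n$. Each $j$ occurs once, so the entry $(i,j)$ is still zero when that step begins. The step therefore just multiplies the entry $(i,n)$ by a cosine, which is nonzero. Thus the pivot element at step $(i,n)$ is a nonzero multiple of $y_{in}$. That pivot element is zero, so $y_{in}=0$. Hence $Y$ is diagonal.
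\end{proof}

\begin{Proposition}\label{prop:process}
Let $R_k$ be rotations in the planes $(p(k),q(k))$ given by an ordering $\calO\in\calC_{sg}^{(n)}$. Let $(H^{(k)},k\geq0)$ be a bounded sequence of Hermitian matrices such that
\begin{equation}\label{eq:hyp}
H^{(k+1)}-R_k^*H^{(k)}R_k\to0\qquad\text{and}\qquad h^{(k+1)}_{p(k)q(k)}\to0.
\end{equation}
Then $\off(H^{(k)})\to0$.
\end{Proposition}

\begin{proof}
By~\eqref{eq:off} and~\eqref{eq:hyp}, $\off(H^{(k+1)})\leq\off(H^{(k)})+o(1)$. So the conclusion is equivalent to $L=0$, where
$$L=\limsup_{s\to\infty}\off(H^{(sN)}).$$

We first check that the operations of Section~\ref{sec:strategies} do not affect the claim. For a shift, delete finitely many initial terms of the sequence. For a permutation, permute the rows and columns of all the matrices. For an admissible transposition, let $k$ and $k+1$ be the two steps concerned in any given cycle. Interchange $R_k$ and $R_{k+1}$, and replace $H^{(k+1)}$ by $R_{k+1}^*H^{(k)}R_{k+1}$. The two rotations commute and neither changes the pivot entry of the other. Hence the new sequence satisfies~\eqref{eq:hyp} for the new ordering, and the matrices $H^{(sN)}$ are unchanged. We may therefore assume that $\calO$ or its reverse is in $\calC_c^{(n)}$.

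By compactness, there is a sequence of values $s\to\infty$ along which
\begin{gather*}
\off(H^{(sN+N)})\to L,\\
H^{(sN+r)}\to X_r\quad(0\leq r\leq N),\qquad R_{sN+r}\to U_r\quad(0\leq r<N).
\end{gather*}
By~\eqref{eq:hyp}, $X_{r+1}=U_r^*X_rU_r$ and $X_{r+1}$ vanishes at $(p_r,q_r)$. So~\eqref{eq:off} gives
$$L^2=\off^2(X_N)=\off^2(X_0)-2\sum_{r=0}^{N-1}|(X_r)_{p_rq_r}|^2.$$
But $\off(X_0)\leq L$ by the definition of $L$. Hence $X_r$ also vanishes at $(p_r,q_r)$. By Proposition~\ref{prop:cycle}, $X_N$ is diagonal, and $L=0$.
\end{proof}

\begin{Theorem}[{\cite[Theorem~4.4]{BP22}}]\label{thm:main}
Let $A\in\C^{n\times n}$, and let $A^{(k)}=(a_{ij}^{(k)})$ be the iterates of the Eberlein method under the strategy defined by an ordering $\calO\in\calC_{sg}^{(n)}$. Then, as $k\to\infty$,
\begin{itemize}
\item[(i)] $\off(B^{(k)})\to0$;
\item[(ii)] $C(A^{(k)})\to0$;
\item[(iii)] $B^{(k)}\to\diag(\mu_1,\ldots,\mu_n)$, where $\mu_1,\ldots,\mu_n$ are the real parts of the eigenvalues of $A$, counted with multiplicity;
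\item[(iv)] $a_{ij}^{(k)}\to0$ and $a_{ji}^{(k)}\to0$ whenever $\mu_i\neq\mu_j$.
\end{itemize}
\end{Theorem}

\begin{proof}
By Proposition~\ref{prop:norm}, the norms $\|A^{(k)}\|$ do not increase. So the iterates are bounded and $\|A^{(k)}\|^2-\|A^{(k+1)}\|^2\to0$. The same proposition now gives
$$A^{(k+1)}-R_k^*A^{(k)}R_k\to0\qquad\text{and}\qquad C(R_k^*A^{(k)}R_k)_{p(k)q(k)}\to0.$$
Taking the Hermitian part and applying $C$ both commute with unitary similarities, and both are uniformly continuous on bounded sets. Moreover, $R_k^*B^{(k)}R_k$ vanishes at the pivot position. Thus~\eqref{eq:hyp} holds for $H^{(k)}=B^{(k)}$ and for $H^{(k)}=C(A^{(k)})$. Proposition~\ref{prop:process} yields (i), as well as $\off(C(A^{(k)}))\to0$.

(ii) Let $\Lambda=(\lambda_{ij})$ be any accumulation point of $(A^{(k)})$. We have just shown that $C(\Lambda)$ and the Hermitian part $D=\diag(d_1,\ldots,d_n)$ of $\Lambda$ are diagonal. Since $\Lambda^*=2D-\Lambda$, we have $C(\Lambda)=2(\Lambda D-D\Lambda)$, that is,
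\begin{equation}\label{eq:comm}
C(\Lambda)_{ij}=2\lambda_{ij}(d_j-d_i).
\end{equation}
So the diagonal of $C(\Lambda)$ vanishes too, and $C(\Lambda)=0$. As $(A^{(k)})$ is bounded, (ii) follows.

(iii) Every such $\Lambda$ is normal and has the characteristic polynomial of $A$. Therefore $d_1,\ldots,d_n$ are the real parts of the eigenvalues of $A$ in some order, and $(B^{(k)})$ has only finitely many accumulation points.

The columns of $\widehat R_k$ are eigenvectors of the pivot submatrix of $B^{(k)}$. It follows that $R_k$ changes the diagonal entries $b^{(k)}_{pp}$ and $b^{(k)}_{qq}$ by $\pm b^{(k)}_{pq}e^{-\imath\alpha}\tan\varphi$, where $|\tan\varphi|\leq1$. Together with (i) and~\eqref{eq:hyp}, this gives $B^{(k+1)}-B^{(k)}\to0$. For large $k$, the bounded sequence $(B^{(k)})$ thus stays in the union of small separated neighborhoods of its accumulation points and cannot pass from one to another. Hence it converges.

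(iv) By (iii), $d_i=\mu_i$ for every accumulation point $\Lambda$. If $\mu_i\neq\mu_j$, then~\eqref{eq:comm} and $C(\Lambda)=0$ give $\lambda_{ij}=\lambda_{ji}=0$. Boundedness of $(A^{(k)})$ completes the proof.
\end{proof}

Thus, after the indices with equal $\mu_i$ are grouped together, every accumulation point of $(A^{(k)})$ is a normal block diagonal matrix with the spectrum of $A$. If the $n$ numbers $\mu_i$ are distinct, there is only one such point, and $A^{(k)}$ converges to a diagonal matrix of eigenvalues. When real parts repeat, the theorem makes no claim that the entries inside the diagonal blocks converge.

\end{document}
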